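# Beyond Subcriticality: Learning Within a Single Influencer Campaign Has a Threshold at $n^{1/3}$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a brand that runs one campaign of $T$ rounds on a network of $n$ users, under the intermediary constraint of Wang, Xu, and Truong (2019). The influence probabilities are an unknown linear function of $d$ edge features, and each user is counted once. The existing learning guarantee for this problem requires a subcritical network. We ask what fraction of the informed optimum can be secured on an arbitrary network.

When $d$ is polylogarithmic in $n$ and at least $2\log_2 n+1$, the answer is $\min\{1,T^3/n\}$, up to logarithmic factors. Once $T$ exceeds $d^{4/3}n^{1/3}$ by a polylogarithmic factor, our algorithm approaches the ratio $1-1/e$ of the greedy policy that knows the probabilities. It needs no assumption on the degrees or on the sizes of the probabilities. Conversely, if $T\le n^{1/3-\Omega(1)}$, every policy has a polynomially small worst-case ratio, already for $d=3$. The analysis rests on an inequality showing that a best seed with a volatile cascade must deplete the influence of many other users.

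## 1. Introduction

A brand that launches a product through influencers seldom knows how readily its content will be shared. It must find out during the campaign itself. Every experiment uses up part of the budget and part of the audience, and the network is never reset.

In this paper, we study the cost of this ignorance in the model of Wang et al. (2019). A brand seeds one user per round, and the content spreads by the independent cascade (IC) model of Kempe et al. (2003). Users can be paid repeatedly, but share without pay only once. With known probabilities, the greedy policy earns a $1-1/e$ fraction of the optimum. With unknown probabilities, Wang et al. bound the additional loss when the network is *subcritical*, so that large cascades are exponentially unlikely. Yet large cascades are what a brand hopes for. How long must a campaign be for learning to succeed on *every* network, and what can a shorter campaign achieve?

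We answer both questions up to logarithmic factors and powers of $d$. For an accuracy parameter $\epsilon$, our algorithm earns at least a $1-e^{-\mu}-3n^{-3}$ fraction of the informed optimum, where
$$\mu=\min\left\{1-4\epsilon,\ \frac{c\,\epsilon^9T^3}{d^4\,n\ln^7 n}\right\}$$
and $c>0$ is an absolute constant. It ranks seeds by optimistic *trimmed means*, which discard the luckiest outcomes, and it occasionally seeds a uniformly random user.

We then construct networks with $d=O(\log n)$ on which no policy guarantees more than an $O(T^3\ln^9 n/n)$ fraction, whatever its computing power. The same construction shows that the threshold $n^{1/3}$ is present for every fixed $d\ge3$. We do not determine the optimal dependence on $d$, or the exact rate of decay below the threshold when $d$ is fixed.

## 2. Problem Formulation

The network is a simple directed graph $(\mathcal V,\mathcal E)$ with $n\ge3$ nodes and rewards $r(v)\ge0$. We write $r(S)=\sum_{v\in S}r(v)$. All nodes have unit cost, and there are $T\le n$ rounds.

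In each round, the agent chooses a seed, and each remaining edge $e$ is independently *live* with probability $w(e)$. The nodes reachable from the seed along live edges are *activated*. The agent observes the outcome of every remaining edge that leaves a node activated in that round. The activated nodes other than the seed are *intermediaries*, and their incoming edges are then removed permanently.

The reward is $r(A)$, where $A$ is the set of nodes activated at least once. We write $f_{avg}(\pi)$ for the expected reward of a policy $\pi$, and $\mathrm{OPT}$ for its maximum over adaptive policies that know $w$.

A learning policy knows the graph, the rewards, and features $x_e\in\mathbb R^d$. About $w$, it knows only that $w$ lies in
$$\mathcal W=\mathcal L\cap[0,1]^{\mathcal E},\qquad \mathcal L=\{(x_e^\top\theta)_{e\in\mathcal E}:\theta\in\mathbb R^d\}.$$
Our object is the worst-case ratio
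$$\alpha^*(n,T,d)=\inf_{\text{graph, rewards, features}}\ \sup_{\pi}\ \inf_{w\in\mathcal W}\ \frac{f_{avg}(\pi)}{\mathrm{OPT}},$$
where the rewards are not all zero.

### 2.1. Limitations of existing learning guarantees

Most work on online influence maximization resets the network after every round and counts users repeatedly (Chen et al. 2016, Wen et al. 2017, Liu et al. 2023). On general graphs, the resulting regret bounds carry a factor of at least $n$. In our setting, with unit rewards, $n$ is the entire available reward. Gabillon et al. (2013) learn adaptive policies, but over independent episodes. Lei et al. (2015) count distinct users and propose heuristics. Lagrée et al. (2018) give guarantees for distinct users when a small set of influencers can each be tried repeatedly.

The closest result is that of Wang et al. (2019). They assume $p_{\max}d_{\max}<1$, where $p_{\max}$ is the largest probability and $d_{\max}$ the largest out-degree. They bound the additive loss by $\tilde O(\sqrt T)$, with a coefficient that depends on $d_{\max}$ and $1/\min_e w(e)$. Under this assumption, no seed reaches more than $1/(1-p_{\max}d_{\max})$ users in expectation. Their experiments drop the assumption, but their analysis does not.

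### 2.2. Beyond subcriticality

Near criticality, most of a seed's expected reward may come from cascades that occur with probability far below $1/T$. A campaign will probably never see one, so it cannot estimate the seed's value.

Our algorithm therefore learns only the part of the value that comes from reasonably likely outcomes. We show that the remaining part is bounded in terms of the total influence of all users, a quantity that uniform seeding collects without any learning. The argument uses the fact that every user is available as a seed.

### 2.3. Notation and definitions

**Residual cascade $C_A(v)$:** For $A\subseteq\mathcal V$, let $C_A(v)$ be the set of nodes outside $A$ that are reachable from $v$ along live edges ending outside $A$. It contains $v$ exactly when $v\notin A$. Put
$$X_A(v)=r(C_A(v)),\quad \sigma_A(v)=\mathbb E X_A(v),\quad \chi(A)=\max_{v\in\mathcal V}\sigma_A(v),\quad \Sigma(A)=\sum_{v\notin A}\sigma_A(v).$$
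Edges into unactivated nodes are never removed. Thus, if $A$ is the activated set, seeding $v$ gains at least $X_A(v)$. This variable decreases with $A$ and increases stochastically with $w$.

**Trimmed mean $M_q$:** For $X\ge0$ and $q>0$, let
$$M_q(X)=\int_0^\infty\big(\mathbb P(X>a)-q\big)_+\,da,\qquad \chi_q(A)=\max_{v\in\mathcal V}M_q(X_A(v)).$$
For every $s>0$, we have $\mathbb EX-M_q(X)\le qs+\mathbb E(X-s)_+\le qs+\mathbb EX^2/(4s)$. Optimizing over $s$ gives
$$M_q(X)\ge\mathbb EX-\sqrt{q\,\mathbb EX^2}.\tag{1}$$

**Runs:** A *run* starts with $A=\emptyset$ and performs any number of ordinary rounds, followed by any number of *residual rounds*. A residual round replaces $A$ by $A\cup C_A(v)$, using fresh coins. The seeds and stopping decisions may depend on $w$, on the past, and on independent randomness. A run must terminate almost surely.

## 3. Offline Problem and the Value of Rare Cascades

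Before turning to learning, we bound $\mathrm{OPT}$ in terms of $\chi_q$ and $\Sigma$. We first link an arbitrary run to the optimal policy, and then bound the reward that trimming conceals.

### 3.1. Linking a run to the optimal policy

**Lemma 1.** *If $A$ is the terminal set of a run, then $\mathrm{OPT}\le\mathbb E[r(A)+T\chi(A)]$.*

*Proof.* When a node first enters $A$, record that round's coins on all its outgoing edges, tossing dummy coins for removed edges. After the run, toss independent coins for the nodes outside $A$. Each node's coins are fresh when recorded, so the resulting graph $\omega$ has independent edges with probabilities $w$. No live edge of $\omega$ leaves $A$.

Now run the optimal policy on a second copy of the network. Use fresh coins for the edges leaving each round's seed, and use $\omega$ for the edges leaving intermediaries. This simulation has the correct law, because each node is an intermediary at most once.

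Condition on the first run and on the first $t-1$ rounds of the second, and let $s_t$ be the next seed. A live path from $s_t$ to a node outside $A$ has no intermediary in $A$, since it could not leave $A$ afterwards. Its intermediaries have not served before, so neither run has examined their coins in $\omega$. The expected reward gained outside $A$ in round $t$ is therefore at most $\sigma_A(s_t)\le\chi(A)$. Summing over $t$ proves the lemma. ∎

Wang et al. (2019) obtain their corresponding bound from a sample path statement, their Theorem 1. It asserts that prefixing seeds cannot lower the reward when each edge has a fixed list of successive outcomes. We do not use it, because it can fail on cycles. Give the edges $(v,u)$, $(u,v)$, and $(v,y)$ the lists $(1,1,\dots)$, $(0,1,0,\dots)$, and $(0,1,\dots)$. Then the seeding sequence $v,u$ reaches $y$, while $u,v,u$ does not. Their $1-1/e$ guarantee remains valid, since it follows from Lemma 1 by the usual recursion.

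### 3.2. Volatile seeds deplete the network

The next lemma says that if the best seed has a large second moment, then its cascade substantially reduces $\Sigma$. The forward exploration in the proof is close to the argument of Sadeh et al. (2020), who bound the variance in terms of the number of diffusion steps. The backward exploration is a version of the decision-tree inequality of O'Donnell and Servedio (2007).

**Lemma 2.** *Suppose that $v$ attains $\chi=\chi(A)>0$. Let $C=C_A(v)$, $X=r(C)$, and $D=\Sigma(A)-\mathbb E\,\Sigma(A\cup C)$. Then*
$$(\mathbb EX^2)^2\le6\chi^3D\ln n.$$
*Moreover, $\operatorname{Var}X\le\chi^2\,\mathbb E|C|$.*

*Proof.* Delete the edges ending in $A$ and the nodes of $A$ other than $v$. Let $\omega_e$ indicate that $e$ is live. For $y\notin A$, let $R_y$ be the set of nodes outside $A$ with a live path to $y$, including $y$ itself. Then $\Sigma(A)=\sum_y r(y)\mathbb E|R_y|$.

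Given $C$, the edges leaving nodes outside $A\cup C$ retain their original law. If $y\notin C$, no live path to $y$ meets $C$. Hence $\mathbb E\,\Sigma(A\cup C)=\sum_y r(y)\mathbb E[|R_y|\mathbf 1\{y\notin C\}]$, and
$$D=\sum_{y\notin A}r(y)\,\mathbb E\big[|R_y|\mathbf 1\{y\in C\}\big]\ge\chi.\tag{2}$$

We first explore forward from $v$, revealing one at a time the edges from discovered to undiscovered nodes. Let $\partial_eX\ge0$ be the change in $X$ when $\omega_e$ goes from $0$ to $1$. Revealing $e=(u,z)$ changes the conditional mean of $X$ by $(\omega_e-w(e))g_e$, where $g_e=\mathbb E[\partial_eX\mid\text{past}]$.

Every node counted in $\partial_eX$ is reached from $z$ through undiscovered nodes, whose outgoing edges are unrevealed. Thus $0\le g_e\le\sigma_A(z)\le\chi$. By orthogonality of martingale increments,
$$\operatorname{Var}X=\mathbb E\sum_{e\text{ revealed}}w(e)(1-w(e))g_e^2\le\chi\sum_ew(e)(1-w(e))\,\mathbb E\partial_eX=\chi\sum_e\operatorname{Cov}(X,\omega_e).\tag{3}$$
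The first equality also gives $\operatorname{Var}X\le\chi^2\mathbb E|C|$, because at most $|C|$ revealed edges are live.

Next, fix $y$ with $p_y=\mathbb P(y\in C)>0$, and let $B=\{y\in C\}$. Explore backward from $y$, revealing one at a time the edges from undiscovered to discovered nodes. Let $K\le|R_y|$ be the number of live edges revealed, and let $S=\sum_{e\text{ revealed}}(\omega_e-w(e))$. This exploration determines $B$, and unrevealed edges retain their law. Therefore
$$\sum_e\operatorname{Cov}(\mathbf 1_B,\omega_e)=\mathbb E[\mathbf 1_BS].$$

For $a>0$, we have $e^{a-a^2/2}\le1+a$. Each factor $\exp(a(\omega_e-w(e))-a^2\omega_e/2)$ thus has conditional mean at most $1$, so $\mathbb E\exp(aS-a^2K/2)\le1$. Jensen's inequality, conditional on $B$, gives
$$a\,\mathbb E[S\mid B]-\tfrac12a^2\,\mathbb E[K\mid B]\le\ln(1/p_y).$$
Optimizing over $a$, we obtain
$$\mathbb E[\mathbf 1_BS]\le\sqrt{2\,\mathbb E[|R_y|\mathbf 1_B]\;p_y\ln(1/p_y)}.\tag{4}$$

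The weights $r(y)p_y/\chi$ sum to $1$, and $r(y)\le\chi$ for every $y\notin A$. By concavity of the logarithm, $\sum_yr(y)p_y\ln(1/p_y)\le\chi\ln n$. Combining (2)–(4) with the Cauchy–Schwarz inequality yields $\operatorname{Var}X\le\chi\sqrt{2D\chi\ln n}$. Since $D\ge\chi$,
$$\mathbb EX^2\le\chi^{3/2}D^{1/2}\big(1+\sqrt{2\ln n}\big).$$
Squaring and using $\ln n\ge1$ completes the proof. ∎

### 3.3. Bounding the optimum by trimmed means

We now extend a run until no volatile best seed remains, and charge the extra reward to the decrease in $\Sigma$. An auxiliary policy that depletes the network is also used by de Azevedo and Hennebelle (2026), to bound adaptivity gaps.

**Theorem 1.** *Let $A$ be the terminal set of a run, $q>0$, and $\epsilon\in(0,1)$. Then*
$$\mathrm{OPT}\le\mathbb E\left[r(A)+\frac{T}{1-\epsilon}\,\chi_q(A)+\frac{6q^2\ln n}{\epsilon^4}\,\Sigma(A)\right].$$

*Proof.* Put $\kappa=6q^2\epsilon^{-4}\ln n$, and start from $A'=A$. While $\chi_q(A')<(1-\epsilon)\chi(A')$, perform a residual round from a node attaining $\chi(A')$. There are finitely many states, and each such round enlarges $A'$ with positive probability. The extension therefore terminates almost surely.

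In each added round, (1) gives $\epsilon\chi\le\sqrt{q\,\mathbb EX^2}$, in the notation of Lemma 2. That lemma then gives $\chi\le\kappa D$. Thus $r(A')+\kappa\Sigma(A')$ is a bounded supermartingale, and at termination
$$\mathbb E\,r(A')\le\mathbb E[r(A)+\kappa\Sigma(A)].$$
At termination, we also have $(1-\epsilon)\chi(A')\le\chi_q(A')\le\chi_q(A)$. Applying Lemma 1 to $A'$ proves the theorem. ∎

## 4. Online Learning Algorithm and Performance Analysis

Theorem 1 suggests two kinds of rounds. A seed with the best trimmed mean gains at least $\chi_q(A)$ in expectation, and a uniform seed gains at least $\Sigma(A)/n$. We will show that trimmed means can be learned at a level $q=\tilde O(d^2/T)$. Comparing $T\Sigma/n$ with $q^2\Sigma$ then produces the ratio $T^3/(d^4n)$.

> **Algorithm 1. Trimmed UCB**
>
> **Input:** graph, rewards, features, horizon $T$, and $\epsilon\in(0,1/5]$.
>
> **Initialization:** $\beta=13d\ln n$, $\ \Gamma=6\cdot10^4d^2\ln^3n$, $\ q=240\Gamma/(\epsilon^2T)$, $\ A=\emptyset$.
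>
> **For** $t=1,\dots,T$:
>
> 1. Let $\Lambda_t(u)$ be the likelihood under $u$ of all edge outcomes observed so far. Set $\mathcal C_t=\{u\in\mathcal W:\Lambda_t(u)\ge e^{-2\beta}\max_{\mathcal W}\Lambda_t\}$.
> 2. Set $U_t(e)=\max_{u\in\mathcal C_t}u(e)$ for every edge $e$.
> 3. For every $v$, simulate $\lceil4q^{-2}\ln n\rceil$ independent copies of $X_A(v)$ under $U_t$. Let $\hat v_t$ maximize the trimmed mean $M_{2q}$ of the empirical distribution.
> 4. With probability $1-\epsilon$, seed $\hat v_t$. Otherwise, seed a uniformly random node. Observe the feedback and update $A$.

Steps 1 and 2 amount to $|\mathcal E|+1$ convex programs in $d$ variables, which we treat as solved exactly. The other steps take polynomial time. We have not optimized the constants.

### 4.1. Performance analysis

#### Nomenclature

Let $O_t$ be the set of edges observed in round $t$. List all observations as $(e_i,y_i)$, with $y_i\in\{0,1\}$, in the order in which the diffusion reveals them. There are at most $n^3$ observations. Given the past and $e_i$, the outcome $y_i$ is Bernoulli with mean $w(e_i)$.

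We measure errors by the squared Hellinger distance
$$h(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')},$$
and set
$$\xi_t=\min\Big\{1,\sum_{e\in O_t}h(U_t(e),w(e))\Big\}.$$
Round $t$ is *good* if $\sigma_A(\hat v_t)\ge\chi_{3q}(A)/(1+\epsilon)$, where $A$ is the activated set before that round.

#### Auxiliary lemmas

We use four lemmas to show that most rounds are good. The first is a standard likelihood bound in the style of Zhang (2006).

**Lemma 3.** *With probability at least $1-n^{-4}$, the following holds for all $t$. We have $w\in\mathcal C_t$, and every $u\in\mathcal C_t$ satisfies $\sum_i h(u(e_i),w(e_i))\le2\beta$, where the sum is over the observations before round $t$.*

*Proof.* Put $\zeta=n^{-6}$. Since $\dim\mathcal L\le d$, the set $\mathcal W$ has a sup-norm $\zeta$-net $\mathcal N\subseteq\mathcal W$ of size at most $(3/\zeta)^d\le n^{7d}$. Write $u_i[y]$ for the probability under $u$ of outcome $y$ on $e_i$. For $u'\in\mathcal N$, the products
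$$\prod_i\frac1{b_i}\sqrt{\frac{u'_i[y_i]+\zeta}{w_i[y_i]}},\qquad b_i=\sum_{y\in\{0,1\}}\sqrt{(u'_i[y]+\zeta)\,w_i[y]},$$
form a nonnegative martingale with mean $1$. By Ville's inequality and a union bound, with probability at least $1-n^{-4}$ none of them ever exceeds $n^{7d+4}$.

If $u\in\mathcal W$ is within $\zeta$ of $u'$, then $u_i[y]\le u_i'[y]+\zeta\le u_i[y]+2\zeta$. In particular, $b_i\le1-h(u(e_i),w(e_i))+2n^{-3}$. Taking logarithms, for all $t$ and all $u\in\mathcal W$,
$$\frac12\ln\frac{\Lambda_t(u)}{\Lambda_t(w)}+\sum_ih(u(e_i),w(e_i))\le(7d+4)\ln n+2\le\beta.$$
Dropping the sum shows that $w\in\mathcal C_t$. For $u\in\mathcal C_t$, the first term is at least $-\beta$, which gives the second claim. ∎

The next lemma bounds the total error without a lower bound on the probabilities. It adapts the eluder argument of Russo and Van Roy (2013).

**Lemma 4.** *On the event of Lemma 3, $\sum_t\xi_t\le\Gamma$.*

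*Proof.* Let $\nu_e=\min\{w(e),1-w(e)\}$. For $f\in\mathcal L$, define $\phi_e(f)=f(e)^2/\max\{\nu_e,|f(e)|\}$, with $0/0=0$. The quantity $(\sqrt p+\sqrt{p'})^2$ lies between $\max\{p,|p-p'|\}$ and six times that maximum. Applying this to both outcomes of $e$ gives
$$\phi_e(u-w)/12\le h(u(e),w(e))\le\phi_e(u-w)\le1\qquad(u\in\mathcal W).$$

Define the *width* of an observation of $e$ in round $t$ as $\max_{u\in\mathcal C_t}\phi_e(u-w)$. From each round, keep the shortest initial segment of observations whose widths sum to at least $1$, or all observations if there is no such segment. Then $\sum_t\xi_t$ is at most the total kept width.

For a kept observation $i$, let $f_i=u-w$ attain its width. Then
$$\sum_{j<i,\ j\text{ kept}}\phi_{e_j}(f_i)\le\beta':=24\beta+1,$$
because earlier rounds contribute at most $24\beta$ and the current round contributes less than $1$.

Fix $a\in[n^{-3},1]$. Place the kept observations of width above $a$, in order, into $\lceil\beta'/a\rceil$ buckets. By the pigeonhole principle, we can put $i$ into a bucket whose earlier members satisfy $\sum_j\phi_{e_j}(f_i)\le a$.

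Consider one bucket, and number its members $1,\dots,s$. Define the rank-one quadratic forms
$$\Phi_j(f)=\frac{f(e_j)^2}{a\max\{\nu_{e_j},a\}}.$$
If $\phi_{e_j}(f)\le a$, then $\Phi_j(f)\le\phi_{e_j}(f)/a$. If $\phi_{e_j}(f)>a$, then $\Phi_j(f)>1$. Hence $\sum_{j<i}\Phi_j(f_i)\le1<\Phi_i(f_i)$.

On $\mathcal L$, let $Q_0(f)=|\mathcal E|^{-1}\sum_ef(e)^2$ and $Q_i=Q_{i-1}+\Phi_i$. Since $Q_{i-1}(f_i)\le2$, the rank-one determinant formula gives $\det Q_i\ge\frac32\det Q_{i-1}$. On the other hand, $\Phi_j\preceq n^8Q_0$ and $s\le n^3$, so $Q_s\preceq n^{12}Q_0$. Thus $(3/2)^s\le n^{12d}$, and $s\le30d\ln n$.

At most $60\beta'd\ln n/a$ kept observations therefore have width above $a$. Integrating over $a\in[n^{-3},1]$, and using the count $n^3$ for smaller $a$, bounds the total kept width by $1+180\beta'd\ln^2n\le\Gamma$. ∎

Lemma 5 turns errors on edges into an error on the law of a cascade. It is a truncated form of the Hellinger chain rule of Jayram (2009). We prove it in Appendix A.

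**Lemma 5.** *Let $O$ be the set of edges revealed by the forward exploration of $C_A(v)$. For $U\in[0,1]^{\mathcal E}$, put*
$$g=\mathbb E_w\min\Big\{1,\sum_{e\in O}h(U(e),w(e))\Big\}.$$
*For $\epsilon\in(0,1]$, every event $B$ determined by $C_A(v)$ satisfies $\mathbb P_U(B)\le(1+\epsilon)\mathbb P_w(B)+48g/\epsilon$.*

The additive term could distort an ordinary mean greatly, since it may fall on very large cascades. Trimming removes it.

**Lemma 6.** *With probability at least $1-3n^{-4}$, at least $(1-\epsilon)T$ rounds are good.*

*Proof.* Let $g_t$ be the quantity of Lemma 5 for the current set $A$, the seed $\hat v_t$, and $U_t$. When $\hat v_t$ is seeded, $O\subseteq O_t$. Thus, conditional on the past and on $\hat v_t$, we have $\mathbb E\xi_t\ge g_t/2$, and so
$$\mathbb Ee^{-\xi_t}\le1-\tfrac12\mathbb E\xi_t\le e^{-g_t/4}.$$
By Markov's inequality, $\sum_tg_t\le4\sum_t\xi_t+16\ln n$ with probability at least $1-n^{-4}$. On this event and that of Lemma 3, Lemma 4 gives $\sum_tg_t\le5\Gamma$. At most $240\Gamma/(\epsilon q)=\epsilon T$ rounds then have $48g_t/\epsilon>q$.

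By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical distribution function of $m$ independent samples has uniform error above $q$ with probability at most $2e^{-2mq^2}$. With probability at least $1-n^{-4}$, all empirical distributions in Step 3 therefore have error at most $q$.

On all three events, a round with $48g_t/\epsilon\le q$ satisfies
$$\chi_{3q}(A)\le\max_vM^{U_t}_{3q}(X_A(v))\le M_q^{U_t}(X_A(\hat v_t))\le(1+\epsilon)\sigma_A(\hat v_t),$$
where the superscript indicates the probabilities used. The first inequality uses $U_t\ge w$. The second uses the choice of $\hat v_t$. The third is Lemma 5, applied to the events $\{X_A(\hat v_t)>a\}$ and integrated over $a$. ∎

#### Major result

**Theorem 2.** *There is an absolute constant $c>0$ such that, on every network and for every $w\in\mathcal W$, Algorithm 1 has expected reward at least $(1-e^{-\mu}-3n^{-3})\,\mathrm{OPT}$, where*
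$$\mu=\min\left\{1-4\epsilon,\ \frac{c\,\epsilon^9T^3}{d^4\,n\ln^7n}\right\}.$$
*If all rewards are at least $r_0>0$ and $\chi(\emptyset)\le\epsilon^2r_0/(6q)$, the bound holds with $\mu=1-4\epsilon$.*

*Proof.* For the analysis, continue the algorithm after round $T$ with $\hat v_t$ a maximizer of $\sigma_A$. All these extra rounds are good. Set
$$\kappa=\frac{54q^2\ln n}{\epsilon^4},\qquad T'=\max\left\{\frac{(1+\epsilon)T}{(1-\epsilon)^2},\ \frac{\kappa n}{\epsilon}\right\}.$$
Whether a round is good is determined before Step 4. The conditional expected gain of a good round is at least
$$\frac{1-\epsilon}{1+\epsilon}\chi_{3q}(A)+\frac\epsilon n\Sigma(A)\ \ge\ \frac1{T'}\left(\frac T{1-\epsilon}\chi_{3q}(A)+\kappa\Sigma(A)\right).$$

Let $F_j^-$ and $F_j$ be the expected rewards just before and just after the $j$th good round, with $F_0=0$. Apply Theorem 1, at level $3q$, to the run stopped just before that round. It gives $F_j-F_j^-\ge(\mathrm{OPT}-F_j^-)/T'$. Since $F_j^-\ge F_{j-1}$,
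$$\mathrm{OPT}-F_j\le(1-1/T')(\mathrm{OPT}-F_{j-1}).$$
For $J=\lceil(1-\epsilon)T\rceil$, we obtain $F_J\ge(1-e^{-J/T'})\mathrm{OPT}$. Substituting $q$ and $\Gamma$ shows that $J/T'\ge\mu$ for a suitable $c$.

By Lemma 6, the expected reward after $T$ rounds is at least $F_J-3n^{-4}r(\mathcal V)$. Since $r(\mathcal V)\le n\,\mathrm{OPT}$, the first claim follows.

For the second claim, let $A\ne\mathcal V$, so that $r_0\le\chi(A)\le\chi(\emptyset)$. The last statement of Lemma 2 gives $\mathbb EX^2\le2\chi(A)^3/r_0$. By (1), $\chi_{3q}(A)\ge(1-\epsilon)\chi(A)$, which also holds for $A=\mathcal V$. We can therefore repeat the argument with $\kappa=0$, using Lemma 1 in place of Theorem 1. ∎

The second claim covers the setting of Wang et al. (2019). With rewards in $[r_0,1]$ and $p_{\max}d_{\max}<1$, a horizon of order $d^2\ln^3n/\big(\epsilon^4r_0(1-p_{\max}d_{\max})\big)$ suffices, independently of the smallest probability.

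## 5. Hard Instances and the Learning Threshold

We now show that the ratio $T^3/n$ cannot be improved by more than logarithmic factors. The hard network is a tree of nearly critical blocks. One hidden branch amplifies cascades, but a short campaign reveals almost nothing about which branch it is.

#### Construction

Fix integers $b\ge2$, $\ell\ge1$, and $T\ge1$. Put
$$k=b^\ell,\qquad\delta=\frac1{12\ell b^6T},\qquad L=\left\lceil\frac2\delta\ln(4\ell k^3T)\right\rceil,\qquad\lambda=b^{1/L}.$$
Then $L\ge T$, $\lambda\le2$, and $(\ln b)/L\le\lambda-1\le2(\ln b)/L$. Also,
$$\gamma:=(\lambda-\delta)^L\le be^{-\delta L/2}\le\frac1{4\ell k^2T}.\tag{5}$$

For each $j\in\{1,\dots,\ell\}$ and each word $a\in\{1,\dots,b\}^j$, create a *block* of level $j$. It has $L$ layers of $3\ell L^2b^{\ell-j+1}$ nodes each. Every node has an edge to every node of the next layer. For $j>1$, the layer following the last layer of block $(a_1,\dots,a_j)$ is the first layer of block $(a_1,\dots,a_{j-1})$. All rewards are $1$. The number of nodes is
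$$3\ell^2L^3b^{\ell+1}=O\big(b^{19}kT^3\ln^8(kT)\big).\tag{6}$$

The unknown parameter is a word $z\in\{1,\dots,b\}^\ell$. Under $z$, block $(a_1,\dots,a_j)$ has *reproduction number*
$$\rho=\lambda-\delta(a_j-z_j)^2\in[1/2,\lambda].$$
An edge leaving a node of this block has probability $\rho/W$, where $W$ is the size of the layer it enters. The probabilities are linear in $(1,z_1,z_1^2,\dots,z_\ell,z_\ell^2)$, so $d=2\ell+1$ features suffice. Crossing a whole block multiplies the expected number of live paths by $b$ if $a_j=z_j$, and by at most $\gamma$ otherwise.

#### Auxiliary lemmas

We first show that an informed agent benefits from the amplification.

**Lemma 7.** *Under every $z$, $\mathrm{OPT}\ge TkL/(8\ln b)$.*

*Proof.* Seed $T$ distinct nodes in the first layer of block $z$. They have no incoming edges, so the final activated set has the law of one IC cascade started from all of them. Every block it can visit has reproduction number $\lambda$.

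For $0\le g<\ell L$, let $Z_g$ count the activated nodes at distance $g$ from the first layer. Their layer has size $W_g\ge3\ell L^2\lambda^g$. Given $Z_g$, the variable $Z_{g+1}$ is binomial with parameters $W_{g+1}$ and $1-(1-\lambda/W_{g+1})^{Z_g}$. Thus
$$\lambda Z_g-\frac{\lambda^2Z_g^2}{2W_{g+1}}\le\mathbb E[Z_{g+1}\mid Z_g]\le\lambda Z_g,\qquad\mathbb E[Z_{g+1}^2\mid Z_g]\le\lambda^2Z_g^2+\lambda Z_g.$$
For $Y_g=Z_g/\lambda^g$, the upper bounds give $\mathbb EY_g\le T$ and $\mathbb EY_g^2\le T^2+T/(\lambda-1)\le3TL$. The lower bound then gives $\mathbb EY_{g+1}\ge\mathbb EY_g-T/(2\ell L)$. Hence $\mathbb EY_g\ge T/2$ throughout, and
$$\mathrm{OPT}\ge\frac T2\cdot\frac{k-1}{\lambda-1}\ge\frac{TkL}{8\ln b}.\qquad∎$$

Next we bound what one round reveals. We use the sum introduced by Shtarkov (1987), whose logarithm is also known as maximal leakage (Issa et al. 2020).

**Lemma 8.** *Fix a history and a seed. Let $P_z(y)$ be the probability under $z$ that the next round's feedback is $y$. Then $\sum_y\max_zP_z(y)\le1+1/T$.*

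*Proof.* First consider one block, in which the cascade starts from $Z$ nodes of a single layer. Let $N$ be the number of its nodes activated in this round, and $K\ge N-Z$ the number of live edges observed leaving them. Let $S$ be the derivative in $\rho$ of the log-likelihood of the feedback on the edges leaving these nodes. Then $\mathbb ES=0$ and
$$\rho S=K-\sum_{e\text{ observed, not live}}\frac{w(e)}{1-w(e)}.$$
All layers have at least $6L^2$ nodes. Each activated node therefore contributes at most $\lambda/(1-\lambda/(6L^2))\le\lambda+L^{-2}\le2\lambda-1$ to the sum. Thus $\rho S\ge-Z-2(\lambda-1)N$.

Counting paths gives $\mathbb EN\le Z(b-1)/(\lambda-1)$, so $\mathbb E|S|=2\,\mathbb E(-S)_+\le8bZ$. The possible values of $\rho$ lie in an interval of length at most $\delta b^2$. Integrating over it shows that any two laws of this feedback are within total variation distance $4b^3\delta Z$.

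Now let the seed lie in block $(a_1,\dots,a_j)$. In this block $Z=1$, and in the next block $\mathbb EZ\le b$. The feedback on edges leaving nodes of levels $j$ and $j-1$ therefore has at most $b^2$ possible laws, any two within distance
$$\eta:=6b^4\delta\ge4b^3\delta(1+b).$$

Let $F$ be the event that the cascade enters level $j-2$, which is empty if $j\le2$. Outside $F$, those two levels supply all the feedback. Comparing each law with a fixed one gives
$$\sum_{y\notin F}\max_zP_z(y)\le1+b^2\eta.$$
The event $F$ is determined by the same two levels, and it has probability at most $b\gamma$ when $z_{j-1}\ne a_{j-1}$. Hence $P_z(F)\le\eta+b\gamma$ for every $z$.

Finally, fix $i\le j-2$, and consider the outcomes in which the lowest level entered is $i$. Their probabilities depend only on $z_i,\dots,z_j$. A word that disagrees with $a$ at a position strictly between $i$ and $j$ gives these outcomes total probability at most $k\gamma$. There are at most $k$ such words. The remaining words give at most $b^2$ distinct assignments of probabilities, each of total mass at most $\eta+b\gamma$.

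These outcomes thus contribute at most $k^2\gamma+b^2\eta+b^3\gamma$ to the sum. They exist only if $\ell\ge3$, in which case $b^3\le k$. Summing over $i$ and using (5),
$$\sum_y\max_zP_z(y)\le1+\ell b^2\eta+2\ell k^2\gamma\le1+\frac1T.\qquad∎$$

#### Major result

**Theorem 3.** *On the network above, every learning policy $\pi$ satisfies $f_{avg}(\pi)\le\dfrac{136\ln k}{k}\,\mathrm{OPT}$ under some $z$.*

*Proof.* Let $m_z(v)$ be the expected number of live paths starting at $v$ in the original graph, including the path of length zero. It bounds the expected gain from seeding $v$ after any history.

The expected number of paths from $v$ to a given layer is a product with one factor per level. For a uniformly random $z$, these factors are independent. A wholly crossed block has mean factor at most $1+\gamma$. At most two blocks are partly crossed, and each has mean factor at most $2$, since $\lambda-\delta<1$ by (5). As $4(1+\gamma)^\ell\le6$ and there are at most $\ell L$ layers to reach,
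$$\frac1k\sum_zm_z(v)\le6\ell L\qquad\text{for all }v.$$

We bound the policy's reward averaged over $z$, so we may assume that $\pi$ is deterministic. Let $H$ range over the histories of the first $t-1$ rounds. Applying Lemma 8 round by round gives $\sum_H\max_zP_z(H)\le(1+1/T)^{t-1}\le e$. The average gain in round $t$ is therefore at most
$$\frac1k\sum_z\sum_HP_z(H)\,m_z(\pi(H))\le\sum_H\Big(\max_zP_z(H)\Big)\frac1k\sum_zm_z(\pi(H))\le17\ell L.$$
Under some $z$, we thus have $f_{avg}(\pi)\le17\ell LT$. Lemma 7 and $\ell\ln b=\ln k$ finish the proof. ∎

Adding isolated nodes with unit reward does not affect this proof. We can now answer the questions of the introduction.

**Corollary 1.**

*(a) If $2\log_2n+1\le d\le(\ln n)^{O(1)}$, then $\alpha^*(n,T,d)$ equals $\min\{1,T^3/n\}$ up to a factor $(\ln n)^{O(1)}$.*

*(b) If $T\ge C\epsilon^{-3}d^{4/3}n^{1/3}\ln^{7/3}n$, for a suitable absolute constant $C$, then $\alpha^*(n,T,d)\ge1-1/e-4\epsilon-3n^{-3}$.*

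*(c) For fixed $d\ge3$ and $\ell=\lfloor(d-1)/2\rfloor$, we have $\alpha^*(n,T,d)\le(\ln n)^{O(1)}\,(T^3/n)^{\ell/(\ell+19)}$. In particular, $\alpha^*(n,T,d)\le n^{-\Omega(1)}$ whenever $T\le n^{1/3-\Omega(1)}$.*

*Proof.* Theorem 2 gives (b) and, with $\epsilon=1/5$, the lower bound in (a).

By (6), the construction fits in $n$ nodes whenever $C'b^{19}kT^3\ln^8n\le n$, for an absolute constant $C'$. For (a), take $b=2$ and the largest such $\ell$. For (c), take the stated $\ell$ and the largest such $b$. Pad the network with isolated nodes and the features with zeros, and apply Theorem 3. If no such choice exists, then $n/T^3$ is at most polylogarithmic, and the claimed upper bounds follow from $\alpha^*\le1$. ∎

## Appendix A. Proof of Lemma 5

All expectations are under $w$. Let the exploration last $N$ steps, and let $h_i=h(U(e),w(e))$ for the edge $e$ revealed in step $i$. Let $Y_i$ be the square root of the likelihood ratio of $U$ to $w$ after $i$ steps. Then $Y_0=1$, the process $Y_i^2$ is a supermartingale, and
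$$\mathbb E[Y_i\mid\text{past}]=Y_{i-1}(1-h_i).$$

Let $\tau$ be the first $i$ at which the exploration is complete, or $Y_i>2$, or $h_1+\dots+h_{i+1}>1$. This is a stopping time, because $h_{i+1}$ is known after step $i$. We have
$$1-\mathbb EY_\tau=\mathbb E\sum_{i\le\tau}Y_{i-1}h_i\le2g,\qquad\mathbb E(Y_\tau-1)^2\le2(1-\mathbb EY_\tau)\le4g.$$

Since $y\le2(y-1)^2$ for $y>2$, the event $\{Y_\tau>2\}$ contributes at most $8g$ to $\mathbb EY_\tau$. The event $\{\tau<N,\ Y_\tau\le2\}$ implies $\sum_{i\le N}h_i>1$. It thus has probability at most $g$ and contributes at most $2g$. Therefore
$$\mathbb EY_N\ge\mathbb E[Y_\tau\mathbf 1\{\tau=N\}]\ge1-12g.$$

With $x$ ranging over the complete outcomes of the exploration, it follows that
$$\Big(\sqrt{\mathbb P_U(B)}-\sqrt{\mathbb P_w(B)}\Big)^2\le\sum_x\Big(\sqrt{\mathbb P_U(x)}-\sqrt{\mathbb P_w(x)}\Big)^2=2(1-\mathbb EY_N)\le24g.$$
The inequality $(s+t)^2\le(1+\epsilon)s^2+(1+1/\epsilon)t^2$ now gives $\mathbb P_U(B)\le(1+\epsilon)\mathbb P_w(B)+48g/\epsilon$. ∎
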